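# The Admissible Exponents of the Proximal Algorithm for Hierarchical Minimization. The Semialgebraic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given convex functions $\Phi_0,\dots,\Phi_N$ on a Euclidean space, set $S_0:=\operatorname{argmin}\Phi_0$ and $S_i:=\operatorname{argmin}_{S_{i-1}}\Phi_i$. Cabot's algorithm looks for a point of $S_N$ by taking proximal steps on $\Phi_0+\varepsilon_n\Phi_1+\varepsilon_n^{q_2}\Phi_2+\dots+\varepsilon_n^{q_N}\Phi_N$, where $\varepsilon_n$ decreases to $0$ and $\sum\varepsilon_n^{q_N}=+\infty$. Call the exponents *admissible* if the algorithm succeeds for every such control and every positive rescaling of the objectives. We ask which sets of admissible exponents are possible.

For semialgebraic functions that are bounded from below, with $S_0$ nonempty and compact, we give a necessary and sufficient condition for admissibility. The admissible set is always a *staircase*: a nonempty open set in which each exponent is limited by a rational piecewise affine function of the preceding ones. In particular, it is contractible. Conversely, every staircase occurs when $N\le3$, and for all $N$ every staircase with a uniform margin occurs. Linear objectives under second-order cone constraints suffice for this. For $N=5$ the margin assumption cannot be omitted.

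**Key words.** proximal point method, hierarchical minimization, slow control, semialgebraic function, second-order cone programming.

**AMS subject classifications.** 65K10, 90C25, 90C29, 14P10.

## 1. Introduction

Let $H$ be a Euclidean space, let $N\ge2$, and let $\Phi_0,\dots,\Phi_N$ be convex functions on $H$, listed by decreasing priority. Their successive argmin sets are $S_0:=\operatorname{argmin}\Phi_0$ and $S_i:=\operatorname{argmin}_{S_{i-1}}\Phi_i$. To reach $S_N$ with a single sequence, Cabot [10] proposed the algorithm

$$(A_N)\qquad -\frac{x_{n+1}-x_n}{\lambda_n}\in\partial_{\eta_n}\big(\Phi_0+\varepsilon_n^{q_1}\Phi_1+\dots+\varepsilon_n^{q_N}\Phi_N\big)(x_{n+1}).$$

Here $\partial_\eta$ is the $\eta$-approximate subdifferential, and $q\in\Delta_N$, where
$$\Delta_k:=\{q\in\mathbb R^k:\ 1=q_1<q_2<\dots<q_k\}.$$
Normalize $\Phi_i$ to vanish on $S_i$, and suppose that for small $\varepsilon$

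$$(D_{N-1})\qquad \Phi_0+\varepsilon^{q_1}\Phi_1+\dots+\varepsilon^{q_k}\Phi_k\ge-\alpha\varepsilon^p,\qquad 1\le k\le N-1.$$

Theorem 4.4 of [10] states that bounded iterates approach $S_N$ if $q_N<p$, $\sum\varepsilon_n^{q_N}=+\infty$ and $\sum\varepsilon_n^p<+\infty$. This exhibits some exponents that work. Our question concerns all of them: *what does the set of successful exponents look like, and which sets can occur?*

For linear objectives on a polytope, all sufficiently separated weights are correct; see Sherali–Soyster [13]. On curved sets, lexicographic problems can be unstable; see Abernethy–Schapire–Syed [1]. Selection by a vanishing term is studied by Attouch [4]. For two levels, conditions linking the control to the geometry of the data have been developed by Attouch–Cabot–Czarnecki [5] and Boţ–Chenchene–Csetnek–Hulett [9]. For more levels, Shafiei–Kungurtsev–Marecek [12] analyze several regimes of weights and obtain convergence under error bounds. To our knowledge, the set of successful exponents has not itself been described.

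We work with semialgebraic data such that $S_0$ is nonempty and compact; the full hypotheses are in Section 2.1. Replacing $\Phi_i$ by $c_i\Phi_i$ with $c_i>0$ does not change $S_N$. We therefore call $q$ *admissible* if $(A_N)$ succeeds for all such rescalings and all slow controls. The set of admissible $q$ is denoted by $\mathcal Q$. Outside finitely many hyperplanes, the rescalings turn out to be irrelevant: either every run succeeds or every run fails.

A set is *semilinear* if it is a finite Boolean combination of half-spaces with rational coefficients. For $G\subset\Delta_N$, let $G_k\subset\Delta_k$ be its projection onto the first $k$ coordinates.

**Definition 1.1.** A *staircase* is a nonempty semilinear set $G$, open in $\Delta_N$, such that for $2\le k\le N$,
$$(q,r)\in G_k\ \text{ and }\ q_{k-1}<r'<r\quad\Longrightarrow\quad(q,r')\in G_k.$$
It *has a margin* if there is $\theta>0$ such that $(q,r)\in G_k$ whenever $2\le k\le N$, $q\in G_{k-1}$ and $q_{k-1}<r<(1+\theta)q_{k-1}$.

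We prove that $\mathcal Q$ is always a staircase, and that it is described exactly by a localized form of $(D_{N-1})$. Thus any two admissible choices can be joined through admissible choices. Conversely, every staircase with a margin is the set $\mathcal Q$ of a second-order cone program with linear objectives. On compact semilinear subsets of $\Delta_N$, this gives a complete classification for all $N$. For $N\le3$ we classify the sets $\mathcal Q$ on the whole of $\Delta_N$. For $N\ge4$ we do not determine which staircases without a margin occur, but we show that for $N=5$ not all of them do.

Section 2 relates the algorithm to a static problem and treats generic exponents. Section 3 contains the criterion for admissibility and the structure of $\mathcal Q$. The converse results are in Section 4.

## 2. General results. Case of generic exponents

### 2.1. Hypotheses and notation

By a *hierarchy* we mean a family satisfying the following hypothesis.

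$(\mathcal H_\Phi)$ The function $\Phi_0:H\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $S_0$ is nonempty and compact. The functions $\Phi_1,\dots,\Phi_N:H\to\mathbb R$ are convex and bounded from below on $\operatorname{dom}\Phi_0$. All these functions are semialgebraic.

The letter $c$ always denotes a vector with positive coordinates. A *run* with parameters $(q,c)$ is a sequence generated by $(A_N)$ for $\Phi_0,c_1\Phi_1,\dots,c_N\Phi_N$ under the following conditions.

$(\mathcal H_\varepsilon)$ $(\varepsilon_n)$ is nonincreasing, tends to $0$, and $\sum\varepsilon_n^{q_N}=+\infty$.

$(\mathcal H_\lambda)$ $0<\inf\lambda_n\le\sup\lambda_n<+\infty$.

$(\mathcal H_\eta)$ $\eta_n\ge0$ and $\sum\eta_n<+\infty$.

Thus $q\in\mathcal Q$ means that $d(x_n,S_N)\to0$ for every $c$ and every run with parameters $(q,c)$.

After adding constants, we have $\Phi_i=0$ on $S_i$, so that
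$$S_k=\{x:\ \Phi_i(x)\le0\text{ for }0\le i\le k\}.$$
For $w\in[0,1]^N$, put
$$F_w:=\Phi_0+\sum_{i=1}^Nw_i\Phi_i,\qquad\omega(w):=\min F_w\le0,$$
and let $x(w)$ be the minimizer of least norm. A vector $w$ with fewer than $N$ coordinates is completed by zeros. These maps, and those defined from them below, are semialgebraic by the Tarski–Seidenberg theorem [8].

We write $c\varepsilon^q:=(c_i\varepsilon^{q_i})_i$ and $w^a:=\prod_iw_i^{a_i}$. Limits and Landau symbols involving $\varepsilon$ refer to $\varepsilon\downarrow0$, the other parameters being fixed.

Since $\Phi_0$ is coercive, one ball contains all the sets $[F_w\le1]$ and the $1$-neighborhood of $S_N$. Let $M$ bound the absolute values and the Lipschitz constants of $\Phi_1,\dots,\Phi_N$ on this ball. By lower semicontinuity of $\Phi_0$,

$$w\to0\ \text{ and }\ F_w(x)-\omega(w)\to0\quad\Longrightarrow\quad d(x,S_0)\to0.\tag{2.1}$$

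For $x,y\in\operatorname{dom}\Phi_0$, the inequalities $F_{w'}(x)\ge\omega(w')$ and $F_w(y)\ge\omega(w)$ give

$$\sum_i(w_i-w_i')\big(\Phi_i(x)-\Phi_i(y)\big)\le\big[F_w(x)-\omega(w)\big]+\big[F_{w'}(y)-\omega(w')\big].\tag{2.2}$$

### 2.2. Semialgebraic sets along monomial curves

An *arrangement* is a finite family of rational linear hyperplanes of $\mathbb R^k$. It cuts the space into relatively open *faces*, and those of dimension $k$ are its *chambers*. The next lemma is an elementary form of the polyhedral structure of logarithmic limit sets; see Alessandrini [2] and Allamigeon–Gaubert–Skomra [3].

**Lemma 2.1.** *Let $X\subset\mathbb R^k\times\mathbb R^m$ be semialgebraic. There are an arrangement and an integer $\nu$ such that the following holds for all $q\in\mathbb R^k$, all $c$ and all $t\in\mathbb R^m$.*

*(i) The function $\varepsilon\mapsto\mathbf 1_X(c\varepsilon^q,t)$ changes value at most $\nu$ times on $(0,+\infty)$. Let $\chi(q,c,t)$ be its value for small $\varepsilon$.*

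*(ii) $\chi(q,c,t)$ depends on $q$ only through its face. If this face is a chamber, $\chi(q,c,t)$ does not depend on $c$.*

*(iii) If $q$ is in the closure of the face of $q'$, then $\chi(q',c,t)=\chi(q,cs^{q'},t)$ for all small $s>0$.*

*(iv) For any $Y\subset\mathbb R^m$, the set $\{q:\ \chi(q,c,t)=1\text{ for all }c\text{ and all }t\in Y\}$ is open and semilinear.*

*Proof.* The set $X$ is described by the signs of finitely many polynomials $P(w,t)=\sum_{a\in A}p_a(t)w^a$, with a common finite set $A\subset\mathbb N^k$. Take the hyperplanes $\langle a-a',q\rangle=0$ for $a\ne a'$ in $A$. We have
$$P(c\varepsilon^q,t)=\sum_{a\in A}p_a(t)c^a\varepsilon^{\langle a,q\rangle}.$$
By Descartes' rule for real exponents, this function of $\varepsilon$ vanishes identically or has fewer than $|A|$ positive zeros. This gives (i).

Group the elements of $A$ into *$q$-classes* according to the value of $\langle a,q\rangle$, in increasing order. The eventual sign of $P$ is that of the first nonzero class sum $\sum p_a(t)c^a$, and is zero if there is none. The ordered classes depend only on the face of $q$, and they are singletons on a chamber. This proves (ii).

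In (iii), each $q$-class is a union of consecutive $q'$-classes, and the two orders are compatible. Replacing $c$ by $cs^{q'}$ multiplies the sum over a $q'$-class by $s^{\langle a,q'\rangle}$. If all these sums vanish, both signs are zero. Otherwise, consider the first $q'$-class with a nonzero sum. For small $s$, it determines the sign of the sum over the $q$-class containing it, while all earlier $q$-classes have sum zero. Hence the two signs agree.

The set in (iv) is a union of faces by (ii). It is open by (iii), because $q$ lies in the closure of the face of every point near $q$. $\square$

**Lemma 2.2.** *Let $g:(0,1]^k\to\mathbb R$ be semialgebraic, and let $q$ have positive coordinates. Then $\lim g(c\varepsilon^q)$ exists in $[-\infty,+\infty]$. For an arrangement depending only on $g$, this limit depends only on $c$ and the face of $q$, and it does not depend on $c$ on a chamber. If $g$ is bounded, then $\varepsilon\mapsto g(c\varepsilon^q)$ has bounded variation near $0$.*

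*Proof.* Apply Lemma 2.1 to $X=\{(w,t):g(w)>t\}$. The limit equals $\sup\{t:\chi(q,c,t)=1\}$. The identity $|u-u'|=\int|\mathbf 1_{u>t}-\mathbf 1_{u'>t}|\,dt$ bounds the variation by $2\nu\sup|g|$. $\square$

In particular, the limit
$$\bar x(q,c):=\lim x(c\varepsilon^q)$$
exists for every $q\in\Delta_N$. It belongs to $S_0$ by (2.1).

### 2.3. Reduction to a static problem

We compare the iterates with a path of finite length, an idea that goes back to Attouch–Cominetti [6].

**Proposition 2.3.** *Assume $(\mathcal H_\Phi)$. Every run with parameters $(q,c)$ converges to some $x_\infty\in S_0$. If $1\le i\le N$, and $c^+$, $c^-$ are obtained from $c$ by doubling and halving $c_i$, then*
$$\Phi_i(\bar x(q,c^+))\le\Phi_i(x_\infty)\le\Phi_i(\bar x(q,c^-)).\tag{2.3}$$

*Proof.* Discarding finitely many terms, assume that $w^n:=c\varepsilon_n^q\in(0,1/2]^N$. Put
$$\gamma_n:=F_{w^n}(x_{n+1})-\omega(w^n)\ge0.$$
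Let $z(\cdot)$ be any bounded semialgebraic map such that, with $z_n:=z(w^n)$, the numbers $\gamma_n':=F_{w^n}(z_n)-\omega(w^n)$ are summable. The map $x(\cdot)$ is an example. By Lemma 2.2, $b_n:=|z_{n+1}-z_n|$ is summable.

The approximate subgradient inequality gives
$$|x_{n+1}-z_n|^2+2\lambda_n\gamma_n\le|x_n-z_n|^2+2\lambda_n(\eta_n+\gamma_n').$$
Moreover $|x_{n+1}-z_{n+1}|^2\le(1+b_n)|x_{n+1}-z_n|^2+b_n+b_n^2$. Hence $a_n:=|x_n-z_n|^2$ satisfies
$$a_{n+1}+2\lambda_n\gamma_n\le(1+b_n)a_n+\zeta_n$$
for a summable sequence $\zeta_n\ge0$. It follows that $(a_n)$ converges and $\sum\gamma_n<+\infty$. Thus $(x_n)$ is bounded, and $\lim z_n$ belongs to the closed set
$$Z:=\{z\in H:\ \lim|x_n-z|\text{ exists}\}.$$

Suppose that no cluster point of $(x_n)$ lies in $Z$. Then a finite union $B$ of closed balls, disjoint from $Z$, contains $x_n$ for all large $n$. Let $z(w)$ be the lexicographically smallest minimizer of $F_w$ on $B$. This map is bounded and semialgebraic, and $\gamma_n'\le\gamma_n$ for large $n$. We obtain $\lim z_n\in B\cap Z$, a contradiction. Some cluster point therefore lies in $Z$, and $(x_n)$ converges to it. The limit is in $S_0$ by (2.1).

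Since $\sum\varepsilon_n^{q_N}=+\infty$, we have $\gamma_n=o(\varepsilon_n^{q_N})$ along a subsequence. Apply (2.2) with $w=w^n$, $w'=c^\pm\varepsilon_n^q$, $x=x_{n+1}$ and $y=x(w')$. Dividing by $w_i^n$ and passing to the limit along this subsequence gives (2.3). $\square$

**Theorem 2.4.** *Assume $(\mathcal H_\Phi)$.*

*(i) A vector $q\in\Delta_N$ is admissible if and only if $\bar x(q,c)\in S_N$ for every $c$.*

*(ii) There is an arrangement such that $(\Phi_i(x_\infty))_{1\le i\le N}$ is the same for all runs whose exponents lie in a given chamber. In particular, either all these runs converge to points of $S_N$, or none does.*

*Proof.* If all the points $\bar x(q,c)$ are in $S_N$, then (2.3) gives $\Phi_i(x_\infty)\le0$ for all $i$, so $x_\infty\in S_N$. Conversely, let $q$ be admissible. Runs exist for every $c$, since one may take exact proximal steps. The left inequality in (2.3) then gives $\Phi_i(\bar x(q,c))\le0$ for all $i$ and $c$. This proves (i).

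By Lemma 2.2, there is an arrangement on whose chambers $\bar x(q,c)$ is independent of $q$ and $c$. The two bounds in (2.3) then coincide, which proves (ii). $\square$

## 3. Structure of the set of admissible exponents

For $0<\delta\le1$, let $U_\delta:=\{x:d(x,S_N)\le\delta\}$ and
$$T_\delta(w):=\min_{U_\delta}F_w-\omega(w)\ge0.$$
This is the cost of staying within distance $\delta$ of the solutions. Each of its two terms is $M$-Lipschitz in every $w_i$. For $2\le k\le N$ and $q\in\Delta_{k-1}$, define
$$\tau_k(q):=\sup\{r:\ T_\delta(c\varepsilon^q)=O(\varepsilon^r)\text{ for all }c\text{ and }\delta\}.$$

**Theorem 3.1.** *Under $(\mathcal H_\Phi)$, the set $\mathcal Q$ is a staircase, and its projections are*
$$\mathcal Q_k=\{q\in\Delta_k:\ q_k<\tau_k(q_1,\dots,q_{k-1})\},\qquad2\le k\le N.\tag{3.1}$$
*In particular, $q\in\Delta_N$ is admissible if and only if $q_N<\tau_N(q_1,\dots,q_{N-1})$.*

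*Proof.* For $1\le k\le N$, put
$$\Gamma_k:=\{q\in\Delta_k:\ T_\delta(c\varepsilon^q)=o(\varepsilon^{q_k})\text{ for all }c\text{ and }\delta\}.$$
This set is semilinear and open in $\Delta_k$, by Lemma 2.1(iv) applied to the condition $T_\delta(w)\le tw_k$ with parameters $\delta\in(0,1]$ and $t>0$. We will show that $\Gamma_k=\mathcal Q_k$, using two lemmas.

**Lemma 3.2.** *Let $q\in\Gamma_k$ and $w=c\varepsilon^q$. If $F_w(x_\varepsilon)-\omega(w)=o(\varepsilon^{q_k})$, then $d(x_\varepsilon,S_k)\to0$.*

*Proof.* Fix $1\le i\le k$. Let $w'$ be obtained from $w$ by halving $w_i$, and let $y$ minimize $F_{w'}$ on $U_\delta$. Both brackets in (2.2) are $o(\varepsilon^{q_k})$. Hence
$$\Phi_i(x_\varepsilon)\le\Phi_i(y)+o(1)\le M\delta+o(1).$$
Since $\delta$ is arbitrary, $\Phi_i\le0$ at every cluster point of $(x_\varepsilon)$. We conclude with (2.1). $\square$

**Lemma 3.3.** *Let $(q,r)\in\Delta_k$, where either $k=1$ (so that $q$ is empty), or $k\ge2$ and $r<\tau_k(q)$. Then $(q,r)\in\Gamma_k$. Moreover, for $w=c\varepsilon^q$ and $u=c_k\varepsilon^r$ with $c_k>0$,*
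$$\omega(w,u)-\omega(w)=o(u).\tag{3.2}$$

*Proof.* We have $T_\delta(w)=o(u)$ for every $\delta$; for $k=1$ this holds because $T_\delta(0)=0$. If $k\ge2$, it follows that $q\in\Gamma_{k-1}$.

The point $x=x(w,u)$ satisfies $F_w(x)\le\omega(w)+2Mu$. It approaches $S_{k-1}$ by Lemma 3.2, or by (2.1) if $k=1$. Hence $\liminf\Phi_k(x)\ge0$. For $0<\delta'\le\delta$,
$$\omega(w)+u\Phi_k(x)\le\omega(w,u)\le\min_{U_\delta}F_{(w,u)}\le\omega(w)+T_{\delta'}(w)+M\delta'u.$$
As $\delta'$ is arbitrarily small, both middle terms are $\omega(w)+o(u)$. This proves the two assertions. $\square$

We return to the theorem. By Lemma 3.3, $\Gamma_1=\{1\}$. Let $k\ge2$.

*Step 1: $\Gamma_k$ equals the right side of (3.1).* Lemma 3.3 gives one inclusion. If $(q,r)\in\Gamma_k$, openness provides $r'>r$ with $(q,r')\in\Gamma_k$. Then
$$T_\delta(c\varepsilon^q)\le T_\delta(c\varepsilon^q,\varepsilon^{r'})+2M\varepsilon^{r'}=O(\varepsilon^{r'}).$$
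Thus $r<\tau_k(q)$, and also $q\in\Gamma_{k-1}$.

*Step 2: $\Gamma_k$ projects onto $\Gamma_{k-1}$.* Apply Lemma 2.1(iv) to the condition $T_\delta(w)\le u$, where $(w,u)\in[0,1]^{k-1}\times\mathbb R$ and $\delta$ is the parameter. If $q\in\Gamma_{k-1}$, the resulting open subset of $\mathbb R^k$ contains $(q,q_{k-1})$. It therefore contains $(q,r)$ for some $r>q_{k-1}$. This gives $\tau_k(q)>q_{k-1}$, so the fiber of $\Gamma_k$ above $q$ is nonempty.

*Step 3: $\Gamma_N=\mathcal Q$.* If $q\in\Gamma_N$, then $\bar x(q,c)\in S_N$ for all $c$ by Lemma 3.2, and Theorem 2.4(i) gives $q\in\mathcal Q$. If $q\in\mathcal Q$, the same theorem gives $x(c\varepsilon^q)\in U_\delta$ for small $\varepsilon$. Hence $T_\delta(c\varepsilon^q)=0$ for small $\varepsilon$, and $q\in\Gamma_N$.

The three steps show that $\mathcal Q$ is nonempty, open and semilinear, with projections given by (3.1). It is therefore a staircase. $\square$

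**Corollary 3.4.** *Under $(\mathcal H_\Phi)$, the set $\mathcal Q$ is contractible.*

*Proof.* The set $\mathcal Q_k$ is open, and its fibers over $\mathcal Q_{k-1}$ are nonempty intervals. A partition of unity gives a continuous section, and $\mathcal Q_k$ deformation retracts onto its graph along the fibers. Since $\mathcal Q_1$ is a point, the result follows by induction. $\square$

**Remark 3.1.** At $\delta=0$ the formula for $T_\delta$ gives $T_0=-\omega$. Condition $(D_{N-1})$ says that $T_0(\varepsilon^{q_1},\dots,\varepsilon^{q_k})=O(\varepsilon^p)$ for $k<N$. Apart from the rescalings, the exact criterion is thus obtained by replacing $S_N$ with its small neighborhoods.

This replacement matters. On $\mathbb R$, take $\Phi_0=x^2$, $\Phi_1=x^2-2x$ and $\Phi_2=0$. Then $T_0(\varepsilon)=\varepsilon^2/(1+\varepsilon)$, so $(D_1)$ requires $p\le2$, whereas $\tau_2=+\infty$.

## 4. Realization of a prescribed set of exponents

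### 4.1. Conic quadratic hierarchies

Call *conic quadratic* a nonempty compact set $K$ defined by finitely many inequalities $|Ax+b|\le\langle a,x\rangle+\beta$. Given affine functions $\ell_0,\dots,\ell_N$, let $\Phi_0$ equal $-\ell_0$ on $K$ and $+\infty$ elsewhere, and let $\Phi_i=-\ell_i$ for $i\ge1$. This *conic quadratic hierarchy* satisfies $(\mathcal H_\Phi)$. Its *value function* is
$$h(w):=\max_K\Big(\ell_0+\sum_{i=1}^Nw_i\ell_i\Big),\qquad w\in\mathbb R^N.$$

Let $\mathcal V$ be the class of these value functions, the dimension of $K$ being arbitrary. We say that $h\in\mathcal V$ *accepts* $q$ if $\partial h(c\varepsilon^q)\to\{0\}$ for every $c$. It *rejects* $q$ if, for some $c$, the set $\partial h(c\varepsilon^q)$ stays away from $0$ for small $\varepsilon$.

**Lemma 4.1.** *(i) If $h\in\mathcal V$ accepts every point of some staircase, then the vectors it accepts are admissible for its hierarchy, and those it rejects are not.*

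*(ii) The admissible sets of conic quadratic hierarchies form a family that is stable under finite intersections.*

*Proof.* (i) Put $\ell=(\ell_1,\dots,\ell_N)$. We have $\ell(x(w))\in\partial h(w)$, and $S_N=\{x\in S_0:\ell(x)=v\}$ for some vector $v$. Any two staircases meet: choose $q_2,q_3,\dots$ in turn, each close enough to the preceding one. By Theorem 3.1, $h$ therefore accepts an admissible vector. Theorem 2.4(i) gives $v=0$, and then both assertions.

(ii) Take the product of the feasible sets and add the objectives level by level. The set $S_N$ and the minimizers $x(w)$ split as products, so Theorem 2.4(i) applies. $\square$

Call *representable* any affine image of a conic quadratic set. For rational $b\in(0,1)$, the set
$$\{(s,\alpha,\beta)\in[0,1]^3:\ s\le\alpha^b\beta^{1-b}\}\tag{4.1}$$
is representable. This is the standard construction by a tower of geometric means [7], whose auxiliary variables can be kept in $[0,1]$. Hence, for rational $p>1$, the set $R_p:=\{(s,t)\in[0,1]^2:s^{p/(p-1)}\le t\}$ is representable. Define
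$$\pi_p(u,u'):=\max_{(s,t)\in R_p}\big(psu-(p-1)tu'\big).$$
Then $\pi_p(u,u')=u^p/(u')^{p-1}$ whenever $0\le u\le u'$ and $u'>0$.

If $R\subset\mathbb R_+^m$ is representable and $h_1,\dots,h_m\in\mathcal V$, then
$$\max_{\mu\in R}\sum_j\mu_jh_j\in\mathcal V.\tag{4.2}$$
Indeed, replace the constraints of the $j$th feasible set $K_j$ by $|Az+\mu_jb|\le\langle a,z\rangle+\mu_j\beta$. They describe $\mu_jK_j$, including when $\mu_j=0$, because $K_j$ is compact. The homogenized objectives are linear in $(\mu_j,z)$, which proves (4.2).

Thus $\mathcal V$ contains the affine functions and is stable under nonnegative combinations and finite maxima. It also contains $\pi_p(u,u')$ whenever $u\in\mathcal V$ and $u'$ is affine.

Let $\mathcal V_0$ consist of the functions $h\in\mathcal V$ with $h(w)=o(|w|)$ at $0$. By convexity, they satisfy $\partial h(w)\to\{0\}$ as $w\to0$. Let $\mathcal D$ be the vector space of differences of two elements of $\mathcal V_0$, restricted to the open set
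$$\Omega:=\{w:\ 0<w_N<\dots<w_1<1\}.$$
For rational $p>1$, the space $\mathcal D$ contains $w_i^p=\pi_p(w_i,1)$.

**Lemma 4.2.** *The space $\mathcal D$ is stable under finite minima. It contains $w_j^{1+\theta}\min(1,w^a)$ for all $1\le j\le N$, all rational $\theta>0$ and all $a\in\mathbb Q^j$.*

*Proof.* We use Hartman's device for composing differences of convex functions [11]. Let $f_i=g_i-g_i'$ with $g_i,g_i'\in\mathcal V_0$, and let $R\subset[-L,L]^m$ be representable. Then
$$\max_{\mu\in R}\sum_i\mu_if_i=\max_{\mu\in R}\sum_i\big[(L+\mu_i)g_i+(L-\mu_i)g_i'\big]-L\sum_i(g_i+g_i').$$
Both terms on the right are in $\mathcal V_0$ by (4.2). Hence $\mathcal D$ is stable under maxima, minima and $\pi_2$. In particular, if $f_0,f_1,f_2\in\mathcal D$ satisfy $0<f_1,f_2\le f_0$, then
$$\frac{f_1f_2}{f_0}=\pi_2\Big(\frac{f_1+f_2}2,f_0\Big)-\pi_2\Big(\frac{|f_1-f_2|}2,f_0\Big)\in\mathcal D.\tag{4.3}$$

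Put $y:=w_j^{1+\theta/2}$. If $f\in\mathcal D$, $0<f\le y$, $i\le j$ and $\beta\in\mathbb Q_+$, then (4.3) gives
$$fw_i^\beta=\frac{f\,w_i^{1+\theta/2+\beta}}{w_i^{1+\theta/2}}\in\mathcal D.$$
By iteration, $yw^b\in\mathcal D$ for every $b\in\mathbb Q_+^j$.

Write $a=m(b-b')$, where $b,b'\in\mathbb Q_+^j$ and the integer $m$ is so large that $\sum_ib_i'\le\theta/2$. Set $f_0:=yw^{b'}$ and $f_2:=\min(f_0,yw^b)$. On $\Omega$ we have
$$f_0\ge w_j^{1+\theta},\qquad f_2/f_0=\min(1,w^{a/m}).$$
Starting from $w_j^{1+\theta}$, we may therefore multiply $m$ times by $f_2/f_0$, using (4.3) each time. $\square$

### 4.2. Staircases with a margin

**Theorem 4.3.** *For every $N\ge2$, every staircase $G\subset\Delta_N$ with a margin is the admissible set of a conic quadratic hierarchy.*

*Proof.* Choose a rational margin $\theta$, and put
$$B_k:=\{q\in\Delta_k\setminus G_k:\ q_k\ge(1+\theta)q_{k-1}\},\qquad2\le k\le N.$$
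By induction on $k$, a vector $q\in\Delta_N$ belongs to $G$ if and only if $(q_1,\dots,q_k)\notin B_k$ for all $k$.

The set $B_k$ is semilinear, closed in $\Delta_k$, and stable under increasing $q_k$. Decompose it into relatively open rational polyhedra, take their closures, and add the ray $\mathbb R_+e_k$, where $e_k$ is the last basis vector. Because $q_k\ge(1+\theta)q_{k-1}$ on these closures, no new point of $\Delta_k$ is added. Thus $B_k$ is a finite union of sets
$$P=\{(q,r)\in\Delta_k:\ \langle a,q\rangle\le0\ \ (a\in A),\quad r\ge\langle b,q\rangle\ \ (b\in A')\},$$
where $A,A'\subset\mathbb Q^{k-1}$ are finite and $(1+\theta)e_{k-1}\in A'$.

Fix such a set $P$. With $y:=w_{k-1}^{1+\theta}$, define
$$f:=\min_{b\in A'}w^b-2\sum_{a\in A}y\big(1-\min(1,w^a)\big).$$
The first term equals $\min_{b\in A'}y\min(1,w^b/y)$, so $f\in\mathcal D$ by Lemma 4.2. Write $f=g_1-g_2$ on $\Omega$ with $g_1,g_2\in\mathcal V_0$, and set
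$$h_P:=\max(g_1-w_k,\ g_2)\in\mathcal V.$$
On $\Omega$, we have $\partial h_P=\partial g_2$ where $f<w_k$, and $\partial h_P=\partial g_1-e_k$ where $f>w_k$.

Consider a vector of $\Delta_N$ whose first $k$ coordinates are $(q,r)$. The corresponding weights lie in $\Omega$ for small $\varepsilon$. There are three cases.

- If $(q,r)\in P$, take $c_k=1/2$ and all other $c_i=1$. The sum over $A$ vanishes, and $f\ge\varepsilon^r>w_k$. Hence $h_P$ rejects the vector.
- If $\langle a,q\rangle>0$ for some $a\in A$, then for every $c$ we have $f\le-y+o(y)<w_k$. Hence $h_P$ accepts the vector.
- If $r<\langle b,q\rangle$ for some $b\in A'$, then for every $c$ we have $f\le w^b=o(w_k)$. Again $h_P$ accepts the vector.

Each $h_P$ accepts all of $G$, and each point of $\Delta_N\setminus G$ is rejected by some $h_P$. Lemma 4.1 concludes the proof. If there is no set $P$, then $G=\Delta_N$ and we take $h=0$. $\square$

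**Corollary 4.4.** *Let $\Pi\subset\Delta_N$ be compact and semilinear, and let $U\subset\Pi$. The following are equivalent.*

*(a) $U=\mathcal Q\cap\Pi$ for a hierarchy satisfying $(\mathcal H_\Phi)$.*

*(b) $U=\mathcal Q\cap\Pi$ for a conic quadratic hierarchy.*

*(c) $U$ is semilinear, open in $\Pi$, and contains every point of $\Pi$ obtained from a point of $U$ by lowering $q_N$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1. Under (c), the set
$$G:=\Delta_N\setminus\big((\Pi\setminus U)+\mathbb R_+e_N\big)$$
is a staircase with $G_{N-1}=\Delta_{N-1}$ and $G\cap\Pi=U$. It has a margin because $\min_\Pi q_N/q_{N-1}>1$. Apply Theorem 4.3. $\square$

**Remark 4.1.** For $N\ge3$, consider the equally spaced exponents $q_i=1+(i-1)t$, with $1\le t\le2$. By Corollary 4.4, the admissible values of $t$ can form any finite union of relatively open intervals with rational endpoints. Widening all the gaps may thus destroy and restore admissibility any finite number of times. In particular, $\mathcal Q$ need not be convex.

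### 4.3. Complete classification for $N\le3$

**Theorem 4.5.** *Let $N\in\{2,3\}$. A subset of $\Delta_N$ is the admissible set of a hierarchy satisfying $(\mathcal H_\Phi)$ if and only if it is a staircase. The hierarchy can be chosen conic quadratic.*

*Proof.* Necessity is Theorem 3.1. For $N=2$, the staircases are the intervals $1<q_2<\tau$, with $\tau>1$ rational or infinite, and they all have a margin. For $N=3$, a staircase has the form
$$G=\{q\in\Delta_3:\ q_2<\tau,\ q_3<\sigma(q_2)\}.$$
Here $\sigma(t)>t$ on $(1,\tau)$, and $\sigma$ is lower semicontinuous. On each of finitely many pieces it is rational affine or $+\infty$.

The ratio $\sigma(t)/t$ stays away from $1$ on compact subsets of $(1,\tau)$. Call an end of this interval *critical* if the ratio tends to $1$ there. Near a critical end, $\sigma$ coincides with one of the functions $\psi$ listed below, where $b>0$ is rational. In each case we construct $g_1,g_2\in\mathcal V$, depending only on $(w_1,w_2)$, such that
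$$\partial g_2(w)\to\{0\},\qquad g_1(w)-g_2(w)\asymp\varepsilon^{\psi(q_2)}\qquad\text{for }w=c\varepsilon^q,\ q_2<\tau.\tag{4.4}$$

*Case (a): the end $1$, with $\psi(t)=t+b(t-1)$.* Take $g_1=\pi_{1+b}(w_2,w_1)$ and $g_2=0$.

*Case (b): the end $\tau=+\infty$, with $\psi(t)=t+b$.* Take $g_1=\pi_{1+b}(w_1+w_2,1)$ and $g_2=\pi_{1+b}(w_1,1)$.

*Case (c): the end $\tau<+\infty$, with $\psi(t)=t+b(\tau-t)$.* If $b\ge1$, take $g_1=\pi_b(\pi_\tau(w_1,1),w_2)$ and $g_2=0$, with the convention $\pi_1(u,u')=u$.

If $b<1$, put $p:=1+b(\tau-1)$ and $g_1:=\pi_p(w_1,1)$. Let $g_2(w)$ be the maximum of
$$p\big(sw_1-b\alpha w_1-(1-b)\beta w_2\big)-(p-1)t$$
over the points with $(s,t)\in R_p$ and $(s,\alpha,\beta)$ in the set (4.1). Suppose that $w_1^\tau<w_2<w_1<1$, and put $u:=w_1-w_1^bw_2^{1-b}$. The arithmetic–geometric mean inequality gives $g_2\le\pi_p(u,1)=u^p$. Equality holds at the feasible point
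$$s=u^{p-1},\quad t=u^p,\quad\alpha=s(w_2/w_1)^{1-b},\quad\beta=s(w_1/w_2)^b\le(w_1^\tau/w_2)^b.$$
In this region, therefore, $g_2=u^p$ and $\nabla g_2=p(s-b\alpha,-(1-b)\beta,0)$. Along the curves in (4.4), this gradient tends to $0$ and $g_1-g_2\sim p\,w_1^{b\tau}w_2^{1-b}$, as required.

In every case, $\psi(t)/t$ is strictly monotone and tends to $1$ at the end considered. We can thus choose a rational $\theta>0$ so small that, on $(1,\tau)$:

- for each critical end, $\psi(t)\le(1+\theta)t$ implies $\psi(t)=\sigma(t)$;
- $\sigma(t)\le(1+\theta)t$ implies $\sigma(t)=\psi(t)$ for some critical end.

To each critical end, attach
$$h:=\max\big(g_1-w_3,\ g_2+\pi_{1+\theta}(w_2,1)\big)\in\mathcal V.$$
If $q\in G$, then $\psi(q_2)>\min(q_3,(1+\theta)q_2)$. By (4.4), the second term of the maximum is eventually strictly larger, so $h$ accepts $q$.

Let $G'$ be obtained from $G$ by replacing $\sigma(t)$ with $\max(\sigma(t),(1+\theta)t)$. This staircase has a margin, so Theorem 4.3 realizes it. If $q\in G'\setminus G$, then $\psi(q_2)\le q_3<(1+\theta)q_2$ for some critical end. For $c_1=c_2=1$ and $c_3$ small, the first term of the corresponding maximum is eventually strictly larger. Its derivative in $w_3$ is $-1$, so $h$ rejects $q$. Lemma 4.1 now realizes $G$. $\square$

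### 4.4. A staircase that does not occur

**Proposition 4.6.** *No hierarchy satisfying $(\mathcal H_\Phi)$ has as its admissible set the staircase*
$$G:=\Delta_5\setminus\{q:\ q_2=2,\ q_5-q_4\ge q_4-q_3\}.$$

*Proof.* Suppose that $\mathcal Q=G$. Then $\mathcal Q_4=\Delta_4$ and $\tau_2=+\infty$.

*Step 1.* Put $E(w):=\omega(w)-\omega(w_1)$. By (3.2), $E(c_1\varepsilon,c_2\varepsilon^2)=o(\varepsilon^2)$ for every $c$. Apply Lemma 2.1(iv) to the condition $|E(w_1,w_2)|\le w_3$. It gives a neighborhood $V$ of $(2,2)$ such that
$$E(c_1\varepsilon,c_2\varepsilon^a)=o(\varepsilon^b)\qquad\text{for all }c\text{ and all }(a,b)\in V.\tag{4.5}$$
For $(a,b)\in V$, define
$$\varphi_c(a,b):=\lim E(w)/w_3,\qquad w=c\varepsilon^{(1,a,b,b,b)}.$$
By Lemma 2.2, this limit exists and depends on $(a,b)$ only through a face of a fixed arrangement. It is finite by (4.5) and the Lipschitz continuity of $\omega$.

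We claim that, in $V$,
$$b'>b\ \text{ and }\ b'-a'>b-a\quad\Longrightarrow\quad\varphi_c(a',b')\ge\varphi_c(a,b).\tag{4.6}$$
Let $w'$ be the weights attached to $(a',b')$, and let $\mu:=\varepsilon^{b'-b}$. Then $\mu w_2=o(w_2')$. For small $\varepsilon$ we can therefore write
$$w'=\mu w+(1-\mu)(w_1,u,0,0,0),\qquad0\le u\le2w_2'.$$
For fixed $w_1$, the function $E$ is concave and $E(w_1,0)=0$. Hence $E(w')\ge\mu E(w)-|E(w_1,2w_2')|$. Dividing by $w_3'=\mu w_3$ and using (4.5) proves (4.6).

For small $t>0$, the points $(2,2+t)$ stay in one face, and so do the points $(2+t/2,2+t)$. Apply (4.6) with parameter $t$ on one ray and $3t$ on the other, in both orders. It follows that $\varphi_c$ takes the same value on the two rays, for every $c$. Fix such a $t$, and set
$$b:=2+t,\qquad q^0:=(1,2,b,b,b),\qquad q^1:=(1,2+t/2,b,b,b).$$

*Step 2.* Let $\tilde w$ denote $w$ with its last coordinate halved, and put
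$$D(w):=2\big(\omega(w)-\omega(\tilde w)\big)/w_5.$$
Since $\omega(w)-\omega(\tilde w)=E(w)-E(\tilde w)$, Step 1 gives
$$\lim D(c\varepsilon^{q^0})=\lim D(c\varepsilon^{q^1})\qquad\text{for every }c.\tag{4.7}$$
The definition of $\omega$ also gives
$$\Phi_5(x(w))\le D(w)\le\Phi_5(x(\tilde w)).\tag{4.8}$$

Consider the arrangement that Lemma 2.1 attaches to the condition $D(w)>\rho$, with parameter $\rho$. Let $\xi:=(0,0,0,\kappa,2\kappa)$, where $\kappa>0$ is so small that $q^j$ is in the closure of the face of $q^j+\xi$ for $j=0,1$.

The first four coordinates of $q^0+\xi$ form a point of $\mathcal Q_4=\Gamma_4$. Since $x(w)$ minimizes $F_{(w_1,\dots,w_4)}$ up to $2Mw_5$, Lemma 3.2 gives $\bar x(q^0+\xi,c)\in S_4$ for all $c$. But $q^0+\xi$ is not admissible, so $\Phi_5(\bar x(q^0+\xi,c))>0$ for some $c$. On the other hand, $q^1+\xi$ is admissible. By (4.8), there is $\rho>0$ such that
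$$\lim D(c\varepsilon^{q^0+\xi})>2\rho,\qquad\lim D(c\varepsilon^{q^1+\xi})=0.$$

Apply Lemma 2.1(iii), noting that $cs^{q^j+\xi}\varepsilon^{q^j}=cs^\xi(s\varepsilon)^{q^j}$. For small $s>0$ and $c':=cs^\xi$, we obtain
$$\lim D(c'\varepsilon^{q^0})\ge2\rho,\qquad\lim D(c'\varepsilon^{q^1})\le\rho.$$
This contradicts (4.7). $\square$

**Remark 4.2.** By Corollary 4.4, this obstruction cannot be seen on any compact semilinear subset of $\Delta_5$. We do not know whether every staircase occurs when $N=4$.

## References

[1] J. Abernethy, R. E. Schapire and U. Syed, *Lexicographic optimization: algorithms and stability*, arXiv:2405.01387, 2024.

[2] D. Alessandrini, *Logarithmic limit sets of real semi-algebraic sets*, Adv. Geom., 13 (2013), pp. 155–190.

[3] X. Allamigeon, S. Gaubert and M. Skomra, *Tropical spectrahedra*, Discrete Comput. Geom., 63 (2020), pp. 507–548.

[4] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., 6 (1996), pp. 769–806.

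[5] H. Attouch, A. Cabot and M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, Trans. Amer. Math. Soc., 370 (2018), pp. 755–790.

[6] H. Attouch and R. Cominetti, *A dynamical approach to convex minimization coupling approximation with the steepest descent method*, J. Differential Equations, 128 (1996), pp. 519–540.

[7] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[8] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[9] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389, 2025.

[10] A. Cabot, *Proximal point and steepest descent algorithm controlled by a slowly vanishing term. Applications to hierarchical minimization*, Rapport de recherche 2003-06. A version appeared in SIAM J. Optim., 15 (2005), pp. 555–572. We follow the numbering of the report.

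[11] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math., 9 (1959), pp. 707–713.

[12] A. Shafiei, V. Kungurtsev and J. Marecek, *Trilevel and multilevel optimization using monotone operator theory*, Math. Methods Oper. Res., 2024; corrected version, arXiv:2105.09407.

[13] H. D. Sherali and A. L. Soyster, *Preemptive and nonpreemptive multi-objective programming: relationships and counterexamples*, J. Optim. Theory Appl., 39 (1983), pp. 173–186.
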